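# How Often Does the Best-Fitting Ellipsoid Exist? Flat and Nearly Flat Data with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

An ellipse or ellipsoid minimizing the sum of squared distances to given points need not exist. We determine the large-sample probability of its existence under isotropic Gaussian noise, when the true points lie in a hyperplane or are spread uniformly over a sufficiently shallow elliptic arc. The limit is $1/2$ for every planar normal distribution with unequal principal variances, and it is $0$ for the arcs. The proofs rest on a sharp inequality valid in all dimensions: the mean squared distance from a standard normal vector to any ellipsoid exceeds $1-2/\pi$.

## 1. Introduction

Ellipses and ellipsoids are fitted to measured points in computer vision, metrology, and many other fields. For points $X_1,\dots,X_n\in\mathbb R^d$, $d\ge2$, the geometric fit minimizes

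$$\mathcal F_n(S)=\frac1n\sum_{i=1}^n\operatorname{dist}^2(X_i,S) \tag{1.1}$$

over all ellipsoids $S$, regarded as surfaces. Under isotropic Gaussian noise this is the maximum likelihood estimate, with the true points treated as unknown parameters [2].

The minimum need not be attained. Bookstein [3] pointed out the parabola as a limiting case, and Nievergelt [4] explained the failure by lack of compactness. Chernov, Huang, and Ma [1] proved that for five random points it occurs with positive probability. For larger samples they ran simulations, searching over all conics. With normal data and $n\le50$, they obtained an ellipse in only 22% to 33% of the trials. They proposed to understand large samples through the best fit to the underlying distribution, which they computed numerically for rectangles.

Here we carry out that program rigorously for Gaussian noise. The data are independent copies of

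$$X=\xi+\sigma G, \tag{1.2}$$

where $G$ is standard normal, $\sigma>0$, and the true point $\xi$ is independent of $G$ and has moments of all orders. Every nondegenerate normal distribution has this form with $\xi$ confined to a hyperplane: take $\sigma^2$ to be the least eigenvalue of its covariance matrix.

Let $p_n$ be the probability that the best-fitting ellipsoid exists. Table 1 summarizes Theorems 6.1 and 7.1.

**Table 1**

| Data | Limit of $p_n$ as $n\to\infty$ |
|---|---|
| $\xi$ in a hyperplane, any $d$ | Exists and lies in $(0,1)$ |
| $\xi$ on a line and not constant, $d=2$ | $1/2$ |
| $X$ normal, with a simple least covariance eigenvalue | An explicit random matrix probability, at most $e^{-cd^2}$ |
| $\xi$ uniform on an arc of a fixed ellipse, with half-length between $\sigma$ and a small multiple of $\sqrt\sigma$ | $0$ |

The last row matters most in practice. There the model is correct and the noise may be arbitrarily small, yet for large samples there is almost never a maximum likelihood ellipse for an algorithm to find.

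All four rows depend on Theorem 4.1, which identifies the best fit to a normal distribution among ellipsoids and their limits. It is always a pair of parallel hyperplanes. In one dimension this is the classical optimal two-level quantizer [5]. In higher dimensions we integrate along normals, as in the theory of principal curves [6, 7], and apply the FKG inequality. The passage to samples follows the pattern of Chernoff's analysis of boundary parameters [8].

A different problem, also called ellipsoid fitting, asks for a centered ellipsoid passing exactly through $n$ Gaussian points as $d\to\infty$. Its threshold $n\sim d^2/4$ was recently established [9–11], and [11] also finds the optimal algebraic residual above the threshold. Those results do not concern geometric distances. We know of no earlier determination of $\lim p_n$ in any of the cases of Table 1.

## 2. Limits of Ellipsoids

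For nonempty closed sets we write $S_k\to S$ if $\operatorname{dist}(x,S_k)\to\operatorname{dist}(x,S)$ for all $x$. This is equivalent to the window convergence of [1]. The sets with $\operatorname{dist}(0,S)\le R$ form a compact metrizable space. Let $\mathbb M$ be the closure of the collection of ellipsoids.

By a *quadratic* we mean a polynomial of degree at most two. We call it *admissible* if it is convex and takes both signs. Its zero set is denoted by $Z(q)$.

**Lemma 2.1** (limit objects).

(a) *If $q$ is admissible and $q_k\to q$, then $Z(q_k)\to Z(q)$. Moreover, $Z(q)\in\mathbb M$.*

(b) *Every $S\in\mathbb M$ lies in a hyperplane or equals $Z(q)$ for an admissible $q$.*

(c) *If $q$ is admissible of degree two and $S_k\to Z(q)$ in $\mathbb M$, then $S_k=Z(q_k)$ for large $k$, with admissible $q_k\to q$.*

*Proof.* An admissible $q$ has no critical point on $Z(q)$, so it changes sign near each zero. This gives the convergence in (a), and the choice $q_k=q+|x|^2/k$ gives $Z(q)\in\mathbb M$.

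For (b), normalize the equations of ellipsoids converging to $S$. A subsequence converges to a nonzero convex quadratic $q$ vanishing on $S$. If $q\ge0$, then $Z(q)$ is a proper affine subspace. Otherwise (a) applies.

In (c), the only quadratics vanishing on $Z(q)$ are the multiples of $q$. Thus $Z(q)$, and hence $S_k$ for large $k$, lies in no hyperplane. Every limit of normalized admissible equations of $S_k$ is then a positive multiple of $q$. ∎

### Best Fit to a Distribution

Put

$$\mathcal F(S)=\mathbf E\operatorname{dist}^2(X,S).$$

Both $\mathcal F$ and $\mathcal F_n$ are continuous on $\mathbb M$ and tend to infinity with $\operatorname{dist}(0,S)$, so they attain their minima there. A *minimizer* will mean a minimizer over $\mathbb M$. The best-fitting ellipsoid exists exactly when some minimizer of $\mathcal F_n$ is an ellipsoid.

**Lemma 2.2** (consistency). *Almost surely, every sequence of minimizers $S_n$ of $\mathcal F_n$ is relatively compact, and all its limit points minimize $\mathcal F$.*

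*Proof.* Averaging $\operatorname{dist}(0,S_n)\le|X_i|+\operatorname{dist}(X_i,S_n)$ shows that $\operatorname{dist}(0,S_n)$ stays bounded. For $\operatorname{dist}(0,S)\le R$, the functions $\operatorname{dist}^2(x,S)$ are locally equicontinuous and bounded by $(|x|+R)^2$. Hence $\mathcal F_n\to\mathcal F$ uniformly on such sets, almost surely. ∎

### First Variation

If $q$ is admissible and $\rho$ is a point of $Z(q)$ nearest to $x$, then

$$x-\rho=\tfrac t2\nabla q(\rho)$$

for a real number $t$, which we call the *multiplier*.

**Lemma 2.3.** *Let $Z(q)$ be an ellipsoid, $k$ a quadratic, and $P$ a probability measure with finite second moments. If $\int\operatorname{dist}^2(x,Z(q+\varepsilon k))\,dP$ has a local minimum at $\varepsilon=0$, then $\int t\,k(\rho)\,dP=0$ for every measurable choice of nearest points.*

*Proof.* Uniformly in $\rho\in Z(q)$, the set $Z(q+\varepsilon k)$ contains a point $\rho-\varepsilon k(\rho)\nabla q(\rho)/|\nabla q(\rho)|^2+O(\varepsilon^2)$. Its squared distance from $x$ is $|x-\rho|^2+\varepsilon tk(\rho)+O(\varepsilon^2(1+|x|))$. Integrate and use both signs of $\varepsilon$. ∎

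## 3. Centered Ellipsoids

The main step is to show that, for standard normal data, every centered ellipsoid other than a sphere can be improved. Let

$$q(x)=\sum_{i=1}^d a_ix_i^2-c,\qquad 1=a_1\ge\dots\ge a_d>0,\quad c>0,$$

and let $A=\operatorname{diag}(a_i)$. Denote by $\rho$ and $t$ the nearest point and the multiplier of $G$.

**Theorem 3.1** (a direction of descent). *If $a_d<1$, there is a number $\beta$ such that*

$$\mathbf E\big[t\,(|A\rho|^2-\beta)\big]<0.$$

The proof occupies the rest of this section.

### Normal Coordinates

If $x_1\ne0$, exactly one $t>-1$ satisfies $\sum a_ix_i^2/(1+a_it)^2=c$. The point $\rho=(I+tA)^{-1}x$ lies on $Z(q)$ and minimizes the strictly convex function $|x-\cdot|^2+tq$. It is therefore the unique nearest point. In the coordinates $(\rho,t)\in Z(q)\times(-1,\infty)$ we have

$$dx=\prod_j(1+a_jt)\ \sum_i\frac{a_i^2\rho_i^2}{1+a_it}\ \frac{dS(\rho)}{|A\rho|}\,dt, \tag{3.1}$$

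where $dS$ is surface area. Set

$$u_i=a_i\rho_i^2,\qquad B=|A\rho|^2=\sum_i a_iu_i .$$

The map $A^{1/2}$ carries $dS/|A\rho|$ to a uniform measure on a sphere. So, up to a constant factor, the measure induced on $u$ is the Dirichlet distribution $D$ with all parameters $1/2$ on the simplex $\sum u_i=c$. Also,

$$|x|^2=\sum_i u_i/a_i+2ct+Bt^2. \tag{3.2}$$

The term linear in $t$ does not depend on $\rho$. This lets us combine the contributions of $t$ and $-t$.

For $t\ge0$, let $Q_t$ be the probability measure proportional to

$$B\exp\Big(-\tfrac12\sum_i u_i/a_i-\tfrac12Bt^2\Big)\,D(du).$$

We write $Q_t[\cdot]$ and $\operatorname{Cov}_t$ for its expectation and covariance. For every bounded function $U(u)$,

$$\frac{d}{d(t^2)}Q_t[U]=-\tfrac12\operatorname{Cov}_t(B,U). \tag{3.3}$$

For a vector $f\in\mathbb R^d$, define the function $\langle f\rangle=B^{-1}\sum a_iu_if_i$. Finally, put

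$$\omega(t)=e^{-ct}\prod_j(1+a_jt),\qquad f_i(t)=\frac{\omega(t)}{1+a_it}-\frac{\omega(-t)}{1-a_it},$$

where the second fraction is omitted for $t\ge1$. Note that $f_1(t)\le\dots\le f_d(t)$ for all $t>0$. By (3.1) and (3.2),

$$\mathbf E[t(B-\beta)]=\int_0^\infty C(t)\,Q_t\big[(B-\beta)\langle f(t)\rangle\big]\,dt \tag{3.4}$$

with $C(t)>0$.

### Signs in the Integral

**Lemma 3.2** (correlation inequality). *If $0\le t\le1$ and $f_1\le\dots\le f_d$, then $\operatorname{Cov}_t(B,\langle f\rangle)\le0$.*

We prove this lemma in the Appendix.

**Lemma 3.3** (one change of sign). *There is $t_*\in[0,1]$ such that $Q_t[\langle f(t)\rangle]$ is nonpositive for $0<t<t_*$ and nonnegative for $t>t_*$.*

*Proof.* Let $\omega_1(t)=\omega(t)/(1+t)$. The function

$$\lambda(t)=\frac12\log\frac{\omega_1(t)}{\omega_1(-t)}=\sum_{j\ge2}\operatorname{artanh}(a_jt)-ct$$

is strictly convex on $[0,1)$ and vanishes at $0$. Hence for some $t_1\in[0,1]$ it is negative on $(0,t_1)$ and positive on $(t_1,1)$. For every $t>t_1$ we get $f_1(t)>0$, so all the $f_i(t)$ are positive.

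For $0<t<t_1$, put $\tau(t)=t^{-1}\tanh(-\lambda(t))$. The function $\tanh(-\lambda)$ is positive and concave on this interval and vanishes at $0$. Thus $\tau$ is positive and nonincreasing. Direct substitution gives

$$\tilde f_i(t):=\frac{f_i(t)}{t\,(\omega_1(t)+\omega_1(-t))}=\frac{1-a_i}{1-a_i^2t^2}-\tau(t)\,\frac{1-a_it^2}{1-a_i^2t^2}.$$

The last fraction is positive and nonincreasing because $a_i\le1$. Therefore each $\tilde f_i$ is nondecreasing in $t$. For $0<t<t'<t_1$, formula (3.3) and Lemma 3.2 yield

$$Q_t[\langle\tilde f(t)\rangle]\le Q_{t'}[\langle\tilde f(t)\rangle]\le Q_{t'}[\langle\tilde f(t')\rangle].$$

So the sign can only pass from negative to positive. ∎

*Proof of Theorem 3.1.* Take $\beta=Q_{t_*}[B]$. By (3.3), $Q_t[B]$ decreases in $t$. For $0<t\le1$ the two lemmas give

$$Q_t\big[(B-\beta)\langle f(t)\rangle\big]\le\big(Q_t[B]-\beta\big)\,Q_t[\langle f(t)\rangle]\le0.$$

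Now fix $t>1$ and let $U=\langle f(t)\rangle>0$. Since $a_d<1$, the function $B$ is not constant. The ratio $Q_s[BU]/Q_s[U]$ therefore strictly decreases in $s$, its derivative in $s^2$ being minus half a variance of $B$. At $s=t_*$ the ratio is at most $\beta$, by Lemma 3.2. Hence $Q_t[(B-\beta)U]<0$, and the integral (3.4) is negative. ∎

## 4. The Best Fit to a Normal Distribution

From now on,

$$\alpha=\mathbf E|G_1|=\sqrt{2/\pi},\qquad \Delta=\operatorname{Var}|G_1|=1-2/\pi\approx0.363 .$$

**Theorem 4.1** (sharp inequality). *In the model (1.2), every $S\in\mathbb M$ satisfies*

$$\mathcal F(S)\ge(1-2/\pi)\,\sigma^2 .$$

*Equality holds if and only if $S=\{x:|v\cdot x-b|=\alpha\sigma\}$, where $|v|=1$ and $v\cdot\xi=b$ almost surely. In particular, the inequality is strict for every ellipsoid.*

*Proof.* After rescaling, conditioning on $\xi$, and translating, it suffices to study $\Phi(S)=\mathbf E\operatorname{dist}^2(G,S)$. We treat all dimensions at once.

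*Step 1: centered ellipsoids and cylinders.* Consider the sets

$$S_{a,c}=\Big\{\sum a_ix_i^2=c\Big\},\qquad 1=a_1\ge\dots\ge a_d\ge0,\quad c>0 .$$

The function $\Phi$ is continuous in $(a,c)$ and equals $\Delta$ on $\{|x_1|=\alpha\}$. It is bounded below by $\mathbf E(|G_1|-\sqrt c)_+^2$, which tends to $1$ as $c\to0$. It is also bounded below by $\mathbf E(\sqrt c-|G|)_+^2$, which tends to infinity with $c$. So it attains a minimum on this family.

Suppose that exactly $k$ of the $a_i$ are positive at a point of minimum. If $k\ge2$, Theorem 3.1 and Lemma 2.3, applied in $\mathbb R^k$, show that they all equal $1$. Thus the minimum is $\mathbf E(R-\sqrt c)^2\ge\operatorname{Var}R$, where $R^2$ is chi-square with $k$ degrees of freedom.

We have $\operatorname{Cov}(R,R^2)=\mathbf ER$ and $\operatorname{Var}R^2=2k$. By the Cauchy–Schwarz inequality,

$$k-\operatorname{Var}R=(\mathbf ER)^2\le2k\operatorname{Var}R .$$

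For $k\ge2$ this gives $\operatorname{Var}R\ge2/5>\Delta$. Hence $k=1$ and $\sqrt c=\alpha$.

*Step 2: translates.* Let $S=S_{a,c}-m$ with $m\ne0$, where $m_i=0$ whenever $a_i=0$. The distance from $G$ to $S$ depends only on the squares $(G_i+m_i)^2$. These are distributed as chi-square variables with $1+2K_i$ degrees of freedom, where the $K_i$ are independent Poisson variables with means $m_i^2/2$.

Consequently $\Phi(S)$ is the average, over $K$, of the values of $\Phi$ on the centered surfaces

$$\Big\{\sum_i a_i|x^{(i)}|^2=c\Big\},\qquad x^{(i)}\in\mathbb R^{1+2K_i}.$$

Here we use that the distance from $x$ to such a surface equals the distance from $(|x^{(1)}|,\dots,|x^{(d)}|)$ to $S_{a,c}$. By Step 1 each value is at least $\Delta$, and strictly larger when $K\ne0$. Hence $\Phi(S)>\Delta$.

By continuity we now know that $\Phi\ge\Delta$ on all of $\mathbb M$. It remains to exclude further cases of equality.

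*Step 3: other limit objects.* If $S$ lies in a hyperplane, then $\Phi(S)\ge1$. By Lemma 2.1, every remaining $S$ has, after a rotation, an equation $q'(x')+2bx_d=0$. Here $b>0$ and $q'$ is a convex quadratic in $x'=(x_1,\dots,x_{d-1})$.

Fix $s\in\mathbb R$, let $k$ be large, and put $m=\sqrt k-s$. The surface

$$\{(x',x''):\ q'(x')+(b/m)(|x''|^2-m^2)=0\}\subset\mathbb R^{d-1}\times\mathbb R^k$$

has an admissible equation, so its value of $\Phi$ is at least $\Delta$. The distance from $(x',x'')$ to it equals the distance from $(x',|x''|-m)$ to $Z(q'+2bx_d+bx_d^2/m)$, and the latter set converges to $S$.

As $k\to\infty$, the variable $|G''|-m$ converges in distribution to $\mathcal N(s,1/2)$, with bounded fourth moments. Therefore

$$h(s):=\mathbf E\operatorname{dist}^2\big((G',s+G_d/\sqrt2),S\big)\ge\Delta\quad\text{for all }s.$$

The function $h$ is continuous and unbounded, and $\Phi(S)$ is its average over $s\sim\mathcal N(0,1/2)$. Hence $\Phi(S)>\Delta$. ∎

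**Corollary 4.2.** *No nondegenerate normal distribution on $\mathbb R^d$, $d\ge2$, has a best-fitting ellipsoid. The infimum of $\mathcal F$ over ellipsoids is $1-2/\pi$ times the least eigenvalue of the covariance matrix.*

## 5. Quadrics Near a Pair of Hyperplanes

Let $\sigma=1$. Given a unit vector $v$ and a number $b$, write $y=v\cdot x-b$ and let $z$ be the projection of $x$ onto $v^\perp$. For a small convex quadratic $g$ on $v^\perp$, put

$$S(v,b,g)=\{y^2+g(z)=\alpha^2\}.$$

This is an ellipsoid exactly when $g$ is strictly convex. By Lemma 2.1(c), every element of $\mathbb M$ near a pair $S(v_0,b_0,0)$ has this form with nearby parameters: take $v$ to be the top eigenvector of the quadratic part and complete the square.

For the arcs we will need estimates uniform in a length scale $L\ge1$. Let

$$\|g\|=\sup_{|z|\le L}|g(z)|,\qquad N=1+|y|+(|z|-2L)_+ .$$

We write $O^*(\delta)$ for a quantity bounded by $CN^C\delta$, with $C$ depending only on $d$. Define

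$$t_0=\frac{|y|}\alpha-1,\qquad j_x(g,k)=\frac{|y|}{2\alpha^3}\,g(z)k(z)-\frac{t_0^2}2\,\nabla g(z)\cdot\nabla k(z).$$

**Lemma 5.1** (expansion). *Let $g$ be convex with $\|g\|\le\varepsilon_0(d)$. Every $x$ has a nearest point $(\hat y,\hat z)$ on $S=S(v,b,g)$, with multiplier $t$, such that*

$$\operatorname{dist}^2(x,S)=\alpha^2t_0^2+t_0g(z)+\tfrac12j_x(g,g)+O^*(\|g\|^3), \tag{5.1}$$

$$t\,k(\hat z)=t_0k(z)+j_x(g,k)+O^*(\|g\|^2\|k\|) \tag{5.2}$$

*for all quadratics $k$ on $v^\perp$.*

*Proof.* Choose $\varepsilon_0$ so that $|g|\le\alpha^2/2$ for $|z|\le4L$. We first show that $\operatorname{dist}(x,S)$ and $t$ are $O^*(1)$.

Suppose $|y|\le L$ and $|z|\le3L$. Moving parallel to $v$ gives $\operatorname{dist}(x,S)\le\max(|y|,1)\le L$. Then $|\hat z|\le4L$, so $\hat y^2\ge\alpha^2/2$, and the relation $t\hat y=y-\hat y$ bounds $t$.

Otherwise $L\le N$. Then $|(y,z)|\le4N$, $\operatorname{dist}(x,S)\le5N$, and $|(\hat y,\hat z)|\le9N$. Convexity of $q=y^2+g-\alpha^2$ gives

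$$\nabla q(\hat y,\hat z)\cdot(\hat y,\hat z)\ge-q(0,0)\ge\alpha^2/2 .$$

Hence $|t|=2\operatorname{dist}(x,S)/|\nabla q(\hat y,\hat z)|\le CN^2$.

In both cases $|z|/L$ and $|\hat z|/L$ are $O^*(1)$. So any quadratic $k$ and its derivatives are $O^*(\|k\|)$ at $z$ and $\hat z$. The multiplier equations give

$$|y|=(1+t)|\hat y|,\qquad z=\hat z+\tfrac t2\nabla g(\hat z).$$

Indeed, for $y\ne0$ symmetry forces $\hat y$ to have the sign of $y$, and for $y=0$ we choose the nearest point by passing to a limit. Furthermore,

$$|\hat y|=\sqrt{\alpha^2-g(\hat z)}=\alpha-\frac{g(\hat z)}{2\alpha}-\frac{g(\hat z)^2}{8\alpha^3}+O(|g(\hat z)|^3).$$

The identity $\alpha(t-t_0)=(1+t)(\alpha-|\hat y|)$ first gives $t=t_0+O^*(\|g\|)$. Substituting this back, we get

$$t=t_0+\frac{|y|\,g(z)}{2\alpha^3}+O^*(\|g\|^2),\qquad k(\hat z)=k(z)-\frac{t_0}2\nabla g(z)\cdot\nabla k(z)+O^*(\|g\|^2\|k\|).$$

Their product is (5.2). Taking $k=g$ in the second formula gives

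$$|y|-|\hat y|=\alpha t_0+\frac g{2\alpha}+\frac{g^2}{8\alpha^3}-\frac{t_0|\nabla g|^2}{4\alpha}+O^*(\|g\|^3),$$

with $g$ evaluated at $z$. Squaring and adding $|z-\hat z|^2=t_0^2|\nabla g|^2/4+O^*(\|g\|^3)$ proves (5.1). ∎

### Averages

For $x=X$ we have $y=\eta+v\cdot G$, where $\eta=v\cdot\xi-b$ and $v\cdot G$ is independent of $(\xi,z)$. For real $r$ let $\mu(r)=\mathbf E|r+G_1|-\alpha$. Then $\mu(0)=\mu'(0)=0$ and $\mu''(r)=\alpha e^{-r^2/2}$, so

$$0\le\mu(r)\le\alpha r^2/2,\qquad\mu(r)=\alpha r^2/2+O(r^4).$$

It follows that

$$\mathbf E[\alpha^2t_0^2]=\Delta+\mathbf E[\eta^2-2\alpha\mu(\eta)]\ge\Delta+\Delta\,\mathbf E\eta^2,\qquad \mathbf E[t_0k]=\alpha^{-1}\mathbf E[\mu(\eta)k(z)]. \tag{5.3}$$

If $\eta=0$ almost surely, then

$$J_v(g,k):=\mathbf E\,j_X(g,k)=\frac1{2\alpha^2}\,\mathbf E\big[gk-\Delta\,\nabla g\cdot\nabla k\big]. \tag{5.4}$$

Expanding $g$ in Hermite polynomials, conditionally on $\xi$, shows that $\mathbf E|\nabla g|^2\le2\mathbf Eg^2$. Since $2\Delta<1$, the form $J_v$ is positive definite.

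## 6. Probability of Existence

Let $W=(W_{ij})_{2\le i,j\le d}$ belong to the Gaussian orthogonal ensemble. Thus $W$ is symmetric, and its entries with $i\le j$ are independent centered normal variables, of variance $2$ on the diagonal and $1$ off it.

**Theorem 6.1** (flat data). *In the model (1.2), suppose that $\xi$ lies in a hyperplane almost surely. Then $p_n$ converges to a limit $p_\infty\in(0,1)$. Moreover:*

(a) *If $d=2$ and $\xi$ is not constant, then $p_\infty=1/2$.*

(b) *If $X$ is normal with covariance eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_d$, then $p_\infty=\mathbf P(M\succ0)$, where*

$$M_{ij}=\frac{W_{ij}}{1-(1-2/\pi)(\lambda_1/\lambda_i+\lambda_1/\lambda_j)} . \tag{6.1}$$

*In this case $\mathbf P(W\succ0)\le p_\infty\le e^{-cd^2}$, with an absolute constant $c>0$.*

If $\lambda_2=\dots=\lambda_d$ in (b), then $p_\infty=\mathbf P(W\succ0)$. This equals $(2-\sqrt2)/4\approx0.146$ for $d=3$. For large $d$ it is $\exp(-(\tfrac14\ln3+o(1))d^2)$; see [12, 13].

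### A Formula for the Limit

We normalize so that $\sigma=1$ and $\mathbf E\xi=0$, and we take $L=1$. Let $H$ be the span of the support of $\xi$, and let $V$ be the unit sphere of $H^\perp$. By Theorem 4.1, the minimizers of $\mathcal F$ are the pairs $S(v,0,0)$ with $v\in V$.

Let $P_n$ denote the sample mean and put $\mathbb G_n=\sqrt n(P_n-\mathbf E)$. Let $\mathbb G$ be the centered Gaussian process with covariance $\operatorname{Cov}(f(X),f'(X))$.

For bounded $(v,b,k)$, the functions $t_0^2$ and $t_0k$ are Lipschitz in these parameters, with a Lipschitz constant polynomial in $|x|$. Hence $\mathbb G_n$ converges weakly to $\mathbb G$ on these classes, in the uniform norm, and the limit has continuous paths [14, Example 19.7].

For $v\in V$ and $b=0$, define a number $Y(v)$ and a quadratic $\Gamma_v$ on $v^\perp$ by

$$Y(v)=\mathbb G[\alpha^2t_0^2],\qquad J_v(\Gamma_v,k)=-\mathbb G[t_0k]\quad\text{for all }k. \tag{6.2}$$

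A continuous Gaussian process on a compact metric space, all of whose increments have positive variance, almost surely has a unique point of minimum [15, Lemma 2.6]. Thus $Y$ has a unique minimum point $v_*$ up to sign.

Let $\Lambda$ be the least eigenvalue of the Hessian of $\Gamma_{v_*}$. We will show that

$$p_\infty=\mathbf P(\Lambda>0). \tag{6.3}$$

*Proof of Theorem 6.1. Step 1: $\Lambda$ has a positive density.* Let $x^\parallel$ and $x^\perp$ be the components of $x$ in $H$ and $H^\perp$. Let $\phi$ be the quadratic on $v^\perp$ such that $\mathbf E[\phi k]=J_v(|z|^2,k)$ for all $k$. By orthogonal symmetry in $H^\perp$,

$$\phi=2\kappa|z^\perp|^2+\phi_0(x^\parallel),$$

where $\kappa$ and $\phi_0$ do not depend on $v$. (Take $\kappa=0$ if $\dim H^\perp=1$.) Set

$$\psi(x)=\kappa|x^\perp|^4+|x^\perp|^2\big(\phi_0(x^\parallel)-5\kappa\big).$$

We have $|x^\perp|^2=y^2+|z^\perp|^2$, and $\mathbf Et_0=0$, $\mathbf E[t_0y^2]=1$, $\mathbf E[t_0y^4]=5$. Hence $\mathbf E[t_0\psi\mid z]=\phi$, so that

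$$\operatorname{Cov}(t_0k,\psi)=J_v(|z|^2,k).$$

By symmetry, $\operatorname{Cov}(t_0^2,\psi)$ does not depend on $v$.

Let $T=\mathbb G\psi/\operatorname{Var}\psi$. The process $\mathbb G'f=\mathbb Gf-T\operatorname{Cov}(f,\psi)$ is independent of $T$. Replacing $\mathbb G$ by $\mathbb G'$ changes $Y$ by a constant and adds $T|z|^2$ to $\Gamma_v$. Therefore $\Lambda=\Lambda'-2T$, with $\Lambda'$ independent of the nondegenerate normal variable $T$. This proves the claim.

*Step 2: the orientation of the fit.* Let $S_n$ minimize $\mathcal F_n$, and let it be an ellipsoid whenever that is possible. The estimates below hold simultaneously for all such choices. By Lemma 2.2, $S_n=S(v_n,b_n,g_n)$ for large $n$, where $\operatorname{dist}(v_n,V)$, $b_n$, and $g_n$ tend to zero.

Let $\bar v_n\in V$ be nearest to $v_n$. We identify $v_n^\perp$ with $\bar v_n^\perp$ by the smallest rotation and write $J=J_{\bar v_n}$. Let $e_n$ be the value of $\mathbf E\eta^2$ at $(v_n,b_n)$. Define the function $Y_n$, and the quadratic $\Gamma_n$ at $v=\bar v_n$, by (6.2) with $\mathbb G_n$ in place of $\mathbb G$.

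By (5.1) and the uniform law of large numbers, for all small convex $g$,

$$\mathcal F_n(S(v_n,b_n,g))=P_n[\alpha^2t_0^2]+P_n[t_0g]+\tfrac12J(g,g)+o_p(1)\|g\|^2+O_p(1)\|g\|^3. \tag{6.4}$$

The $L^4$ and $L^2$ norms are equivalent on affine functions of $\xi$, so $|\mathbf E[\mu(\eta)k]|\le Ce_n\|k\|$. Together with (5.3) and the asymptotic equicontinuity of $\mathbb G_n$, this gives

$$P_n[\alpha^2t_0^2]\ge\Delta+\Delta e_n+n^{-1/2}Y_n(\bar v_n)+o_p(n^{-1/2}),$$

$$P_n[t_0k]=-n^{-1/2}J(\Gamma_n,k)+\big(O(e_n)+o_p(n^{-1/2})\big)\|k\|. \tag{6.5}$$

Minimality gives $\mathcal F_n(S_n)\le\Delta+n^{-1/2}\min_VY_n$. Since $g_n\to0$ and $J$ is positive definite, we obtain

$$(\Delta-o_p(1))\,e_n+n^{-1/2}\big(Y_n(\bar v_n)-\min_VY_n\big)\le o_p(n^{-1/2}).$$

Thus $e_n=o_p(n^{-1/2})$, and $\bar v_n$ minimizes $Y_n$ up to $o_p(1)$. Let $\Lambda_n$ be the least eigenvalue of the Hessian of $\Gamma_n$. The weak convergence of $\mathbb G_n$ and the uniqueness of $\pm v_*$ now imply that $\Lambda_n\to\Lambda$ in distribution.

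*Step 3: the type of the fit.* The term $O(e_n)$ in (6.5) can now be dropped. Comparing $g_n$ with $g=0$ in (6.4) shows that $h_n=\sqrt n\,g_n$ is $O_p(1)$.

On the event that $S_n$ is an ellipsoid, Lemma 2.3, (5.2), and (6.5) give $J(h_n-\Gamma_n,k)=o_p(1)\|k\|$. So $h_n=\Gamma_n+o_p(1)$ there, and convexity of $h_n$ forces $\Lambda_n\ge-o_p(1)$.

On the event $\Lambda_n\ge0$, the convex quadratic $g=\Gamma_n/\sqrt n$ is a competitor in (6.4). The comparison gives $J(h_n-\Gamma_n,h_n-\Gamma_n)\le o_p(1)$, so again $h_n=\Gamma_n+o_p(1)$.

Hence, for every $\delta>0$,

$$\mathbf P(\Lambda_n>\delta)-o(1)\le p_n\le\mathbf P(\Lambda_n>-\delta)+o(1).$$

With Step 1, this proves (6.3) and $0<p_\infty<1$.

*Step 4: explicit values.* In (a) and (b) we have $V=\{\pm v\}$, so $\Gamma_{v_*}=\Gamma_v$ is centered Gaussian. For $d=2$ the variable $\Lambda$ is then symmetric, which proves (a).

For (b), let $K=\operatorname{diag}(\lambda_1/\lambda_i)_{i\ge2}$, so that $u=K^{1/2}z$ is standard normal. For a symmetric matrix $U$ put $k_U=u^TUu-\operatorname{tr}U$. These quadratics are $J_v$-orthogonal to affine functions, and

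$$J_v(k_U,k_{U'})=\alpha^{-2}\operatorname{tr}\big((\Omega U+U\Omega)U'\big),\qquad\Omega=\tfrac12I-\Delta K\succ0 .$$

The Gaussian linear functional $U\mapsto\mathbb G[t_0k_U]$ has variance proportional to $\operatorname{tr}U^2$. It is therefore distributed as a multiple of $\operatorname{tr}(WU)$. So, up to a positive factor and an affine term, $\Gamma_v$ is distributed as $k_M$, where $\Omega M+M\Omega=W$. This is (6.1).

Since $M=\int_0^\infty e^{-s\Omega}We^{-s\Omega}ds$, the condition $W\succ0$ implies $M\succ0$. This is the lower bound.

For the upper bound we may assume $d\ge3$. Let $M'$ and $W'$ be corresponding square off-diagonal blocks of size $\lfloor(d-1)/2\rfloor$, and let $\|\cdot\|_*$ be the sum of singular values. If $M\succ0$, then

$$\Psi:=2\|M'\|_*-\operatorname{tr}M\le0 .$$

The entries of $M$ are those of $W$ multiplied by factors in $[1,4]$. By the contraction principle, $\mathbf E\Psi\ge2\mathbf E\|W'\|_*\ge c_1d^{3/2}$. Also, $\Psi$ is $C\sqrt d$-Lipschitz in the underlying standard normal variables. Gaussian concentration [16] gives

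$$\mathbf P(\Psi\le0)\le\exp\big(-(\mathbf E\Psi)^2/(2C^2d)\big)\le e^{-cd^2}.\qquad∎$$

## 7. Shallow Arcs

We now let $d=2$ and place the true points on an actual ellipse. An arc of half-length $\ell$ has height of order $\ell^2$. The hypothesis below says that the arc is longer than the noise level, while its height is a small fraction of that level.

**Theorem 7.1** (shallow arcs). *Fix an ellipse $S_0$ and a symmetric random variable $s\in[-1,1]$ without atoms, such that*

$$m_3=\mathbf E(s^2-\mathbf Es^2)^3\ne0 .$$

*There is $\theta>0$ with the following property. Let $\gamma$ be any arclength parametrization of $S_0$, let $\sigma\le\ell\le\theta\sqrt\sigma$, and let $\xi=\gamma(\ell s)$ in (1.2). Then $p_n\to0$ if $m_3>0$, and $p_n\to1$ if $m_3<0$.*

For uniformly distributed points $m_3=16/945$, so $p_n\to0$.

*Proof.* Suppose there is a sequence of counterexamples with $\theta\to0$. Unless $n$ is mentioned, limits refer to this sequence, and we pass to subsequences freely. Note that $\ell\le\theta^2\to0$.

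Put the origin at $\gamma(0)$, take the tangent and the inner normal as axes, and divide all lengths by $\sigma$. Let $\kappa$ be the curvature of $S_0$ at $\gamma(0)$, and set

$$L=\ell/\sigma\to L_\infty\in[1,\infty],\qquad\varepsilon=\kappa\ell^2/(2\sigma)\to0 .$$

Then $X=\xi+G$ with $\xi=\big(L(s+o(1)),\ \varepsilon(s^2+o(1))\big)$, uniformly in $s$.

For each member of the sequence, let $S$ be any minimizer of $\mathcal F$. Comparison with the lines $x_2=\varepsilon\mathbf Es^2\pm\alpha$, using (5.3), gives

$$\mathcal F(S)\le\Delta+(\Delta+o(1))\,\varepsilon^2\operatorname{Var}s^2. \tag{7.1}$$

*Step 1: locating $S$.* Let $T(x_1,x_2)=(x_1/L,x_2)$. We claim that $TS\to\{x_2=\pm\alpha\}$. The sets $S$ and $TS$ stay within a bounded distance of the origin. If $L_\infty<\infty$, the claim follows from (7.1), compactness, and the equality case of Theorem 4.1.

If $L_\infty=\infty$, let $S_*\in\mathbb M$ be a limit of $TS$. Write $\operatorname{dist}_K$ for distance in the norm $(K^2x_1^2+x_2^2)^{1/2}$. For $L\ge K$ we have $\operatorname{dist}(X,S)\ge\operatorname{dist}_K(TX,TS)$. Hence

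$$\mathbf E\operatorname{dist}_K^2\big((s,G_2),S_*\big)\le\Delta\quad\text{for every }K.$$

As $K\to\infty$, this distance increases to the distance from $G_2$ to the vertical section of $S_*$ over $s$. All but at most two of these sections contain at most two points.

By Theorem 4.1 applied to parallel lines, a set of at most two points has mean squared distance at least $\Delta$ from $G_2$, with equality only for $\{\pm\alpha\}$. So the section over $s$ is $\{\pm\alpha\}$ almost surely. Since $s$ has no atoms, Lemma 2.1(b) gives $S_*=\{x_2=\pm\alpha\}$, as claimed.

By Lemma 2.1(c), $S$ has an equation $q(Tx)=0$ with $q\to x_2^2-\alpha^2$. The top eigenvector of its quadratic part is $v=(0,1)+o(1/L)$. Completing the square gives $S=S(v,b,g)$ with $b\to0$ and $\|g\|\to0$, the norm being taken at scale $L$.

It follows that $\eta\to0$ uniformly in $s$ and that $N\le C(1+|G|)$. So the errors in Lemma 5.1 can be averaged with uniform constants.

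From now on we regard quadratics as functions of $z/L$. Jointly with $s$, this variable converges in distribution, with all moments, to $R=s+G_1/L_\infty$. The form $\mathbf Ej_X$ converges to

$$J(g,k)=\frac1{2\alpha^2}\,\mathbf E\big[g(R)k(R)-\Delta L_\infty^{-2}g'(R)k'(R)\big].$$

This form is positive definite: by the argument after (5.4) if $L_\infty<\infty$, and because $s$ has no atoms otherwise.

*Step 2: the linear term.* By (5.3), $|\mathbf E[t_0g]|\le C\|g\|\,\mathbf E\eta^2$. So (5.1) gives $\mathcal F(S)\ge\Delta+(\Delta-o(1))\mathbf E\eta^2$. In view of (7.1),

$$\mathbf E(\eta/\varepsilon)^2\le\operatorname{Var}s^2+o(1).$$

Now $\eta/\varepsilon$ equals $s^2+o(1)$ plus an affine function of $\xi_1/L=s+o(1)$, and the last bound keeps the coefficients of that function bounded. Since $s^2-\mathbf Es^2$ is orthogonal to $1$ and $s$, it follows that $\eta/\varepsilon\to s^2-\mathbf Es^2$ uniformly.

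Define a quadratic $\Gamma$ by

$$J(\Gamma,k)=-\tfrac12\mathbf E\big[(s^2-\mathbf Es^2)^2k(R)\big]\quad\text{for all }k.$$

Then (5.3) yields

$$\mathbf E[t_0k]=-\varepsilon^2J(\Gamma,k)+o(\varepsilon^2)\|k\|. \tag{7.2}$$

Comparing $S$ with $S(v,b,0)$ now shows that $\|g\|=O(\varepsilon^2)$.

The polynomial $k_2(r)=r^2-\mathbf ER^2$ is $J$-orthogonal to affine functions, and $\mathbf E[k_2(R)\mid s]=s^2-\mathbf Es^2$. Therefore the leading coefficient of $\Gamma$ is

$$-\frac{m_3}{2J(k_2,k_2)} .$$

*Step 3: the case $m_3<0$.* Here $\Gamma$ is strictly convex, so $S(v,b,\varepsilon^2\Gamma)$ is a competitor. By (5.1) and (7.2), minimality of $S$ forces $g/\varepsilon^2\to\Gamma$. Since $S$ was arbitrary, all minimizers of $\mathcal F$ are ellipses far enough along the sequence. Ellipses form an open subset of $\mathbb M$ by Lemma 2.1(c). Lemma 2.2 then gives $p_n\to1$, a contradiction.

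*Step 4: the case $m_3>0$.* For each counterexample, $p_n$ does not tend to zero. So, with positive probability, infinitely many $\mathcal F_n$ are minimized by ellipses $S_n$. Fix such an outcome for which Lemma 2.2 holds and the empirical measures converge weakly with all moments. A subsequence of the $S_n$ converges to a minimizer of $\mathcal F$. We take this minimizer as $S$ in Steps 1 and 2.

Along that subsequence $S_n=S(v_n,b_n,g_n)$, with parameters converging to $(v,b,g)$. Apply Lemma 2.3 and (5.2) to $S_n$, and let $n\to\infty$. We obtain

$$\big|\mathbf E[t_0k]+\mathbf Ej_X(g,k)\big|\le C\|g\|^2\|k\|\quad\text{for all }k.$$

With (7.2) this gives $g/\varepsilon^2\to\Gamma$. That is impossible, because $g$ is convex and $\Gamma$ is strictly concave. ∎

### Remaining Questions

We have not obtained a rate of convergence for $p_n$, nor a closed form of (6.3) for the isotropic normal distribution. We also do not know whether the inequality of Theorem 4.1 extends to hyperboloids. If it does, there are further cases of equality, since $\mathbf E\min(G_1^2,G_2^2)=1-2/\pi$.

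## Appendix

Here we prove Lemma 3.2. We use the FKG inequality [17, 18] in the following form. Suppose that a probability measure on a cube has density $e^\Theta$ with respect to a product measure, where $\Theta$ is smooth and $\partial_l\partial_m\Theta\ge0$ for $l\ne m$. Then any two bounded functions that are nondecreasing in each coordinate have nonnegative covariance.

*Proof.* Put $U_j=u_1+\dots+u_j$, and $w_l=U_{l-1}/U_l$ for $2\le l\le d$. Under the Dirichlet distribution the $w_l$ are independent, and $U_j=c\prod_{l>j}w_l$. In these coordinates, the logarithm of the density of $Q_t$ with respect to $D$ is

$$\Theta=\log B-\tfrac12\sum_i r_iu_i+\text{const},\qquad r_i=1/a_i+a_it^2 .$$

Since $a_i\le1$ and $t\le1$, we have $r_1\le\dots\le r_d$. Summation by parts gives

$$-\sum_i r_iu_i=-r_dc+\sum_{j<d}(r_{j+1}-r_j)U_j,$$

which has nonnegative mixed derivatives in $w$.

Similarly, $B=\sum_j(a_j-a_{j+1})U_j$, where $a_{d+1}=0$. Thus

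$$B_l:=w_l\partial_lB=\sum_{j<l}(a_j-a_{j+1})U_j$$

lies between $0$ and $B$. For $l<m$,

$$w_lw_m\,\partial_l\partial_m\log B=\frac{B_l}B\Big(1-\frac{B_m}B\Big)\ge0 .$$

So the FKG inequality applies to $Q_t$, and $B$ is nondecreasing in each $w_l$.

It remains to check that $\langle f\rangle$ is nonincreasing in each $w_l$. The operator $w_l\partial_l$ sends $u_i$ to $u_i$ for $i<l$, sends $u_l$ to $-U_{l-1}$, and annihilates the other $u_i$. Put

$$A_l=\sum_{i<l}a_iu_i,\qquad\bar f=A_l^{-1}\sum_{i<l}a_iu_if_i .$$

Then $A_l\ge a_lU_{l-1}$. Because the $f_i$ are nondecreasing, $\bar f\le\langle f\rangle$ and $\bar f\le f_l$. Therefore

$$B\,w_l\partial_l\langle f\rangle=A_l\big(\bar f-\langle f\rangle\big)-a_lU_{l-1}\big(f_l-\langle f\rangle\big)\le a_lU_{l-1}(\bar f-f_l)\le0 .$$

Applying the FKG inequality to $B$ and $-\langle f\rangle$ completes the proof. ∎
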